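# A Short Proof of the Recovery Theorem for Matrix Sensing with Kernel Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Ma (2025, Theorem 4.1) bound the error of every local minimizer of a kernel likelihood loss for noisy matrix sensing, together with the change that noise causes in its gradient. We prove both bounds in about a page, from the definition of the loss. The error bound follows from a sign argument on the stationarity equations, and the gradient bound from one variance formula. The result covers all stationary points of the loss as a function of the matrix, and the exponential terms of the original bounds are not needed.

The original statement can also be read as a claim about all local minimizers under a rank constraint. A $2\times2$ example shows that this version is false in general. We prove it for almost every sensing operator.

## 1 Introduction

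In noisy matrix sensing (Recht et al., 2010), a positive semidefinite matrix $M^*\in\mathbb R^{n\times n}$ of rank at most $r$ is observed through
$$Y=\mathcal A(M^*)+w,$$
where $\mathcal A:\mathbb R^{n\times n}\to\mathbb R^m$ is linear and $w$ is noise. Song and Ma (2025) estimate $M^*$ with the kernel likelihood loss $\hat g(M,w)$ of Wang et al. (2023). Their main theorem assumes that $\nabla_M^2\hat g(M^*,w)$ is positive definite, and imposes a condition linking the isometry constant $\delta$, the bandwidth $h$ and the noise. It asserts that, with probability at least $\mathbb P(\|w\|\le\epsilon)$, a local minimizer $M$ of $\hat g(\cdot,w)$ satisfies
$$\|M-M^*\|_F\le\mathcal O\Big(\max\Big\{1,\frac{\epsilon e^{-\epsilon^2}}{h^2}\Big\}\Big),\tag{1}$$
and that
$$\|\nabla_M\hat g(M,w)-\nabla_M\hat g(M,0)\|\le\lambda\epsilon,\qquad \lambda=\mathcal O\Big(\frac{8(1+\delta)}{h^4}\epsilon e^{-\epsilon^2}+C\Big).\tag{2}$$

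The only earlier argument we know of is their Appendix I, which combines Taylor expansions at $M^*$, eigenvalue estimates and an expansion in the noise. It sets $\nabla_M\hat g(M^*,w)=0$, which generally fails when $w\neq0$. It also drops remainders that are small only if $M$ is already near $M^*$. None of its lemmas is used here.

The landscape theorem of Ma and Sojoudi (2023) does not apply either, since it requires restricted strong convexity at every low-rank matrix and $\hat g$ is bounded. For a related entropy loss, Fan et al. (2016) compare excess risk with squared error at large bandwidth.

Our proof combines two classical ideas. First, stationary points of a robust loss solve weighted least squares equations (Holland and Welsch, 1977). Second, solutions of such equations are bounded uniformly over all positive weights (Dikin, 1974; Stewart, 1989; Todd, 1990). We prove the second fact where it is needed, by a compactness and sign argument in the spirit of Stewart's.

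The paper makes three contributions.

(1) It gives a short, self-contained proof of both bounds (Theorem 3.1).

(2) It extends the error bound to the rank-constrained problem, for global minimizers and for almost every operator (Theorems 4.1 and 4.2).

(3) It shows that three stronger readings of the error bound are false (Theorem 5.1).

## 2 Preliminaries

### 2.1 The Kernel Loss

For $v\in\mathbb R^m$ and a matrix $Z$, write
$$v_{ij}=v_i-v_j,\qquad \operatorname{osc}(v)=\max_{i,j}|v_{ij}|,\qquad a_{ij}(Z)=\mathcal A(Z)_i-\mathcal A(Z)_j.$$
The residual at $M$ is $z=Y-\mathcal A(M)=w-\mathcal A(M-M^*)$. The loss is $\hat g(M,w)=F(z)$, where
$$F(z)=-\frac1m\sum_i\log G_i(z),\qquad G_i(z)=\frac1m\sum_jK_{ij},\qquad K_{ij}=e^{-z_{ij}^2/h^2}.$$
We write $G_{\min}=\min_iG_i(w)\in(0,1]$, and $\lambda_{\min}$ for the least eigenvalue of $\nabla_M^2\hat g(M^*,w)$.

### 2.2 RIP Conditions

We use the restricted isometry property (RIP) in the form written by Song and Ma:
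$$(1-\delta)\|Z\|_F^2\le\|\mathcal A(Z)\|^2\le(1+\delta)\|Z\|_F^2.$$
Only the consequence $\|\mathcal A\|\le\sqrt{1+\delta}$ is needed. If RIP is assumed only for low-rank $Z$, the same proofs apply with constants expressed through $\|\mathcal A\|$.

### 2.3 The Condition of $\delta$

The following is the condition of Song and Ma (2025, Lemma 5.1).

**Assumption 2.1.** For some $B\ge\operatorname{osc}(w)$,
$$h=\frac{\sqrt2\,B}{\sqrt{G_{\min}}}\tag{3}$$
and
$$\delta\le\sqrt{\frac{B^2(2-\kappa)}{4(G_{\min}+2)}}-1.\tag{4}$$

Here $\kappa\ge0$ abbreviates their parameter $G/\sigma_r+L_2/B$. Its value plays no role in our upper bounds.

## 3 Main Result

In this section, local minimizers are those of the function $M\mapsto\hat g(M,w)$ on $\mathbb R^{n\times n}$. The proof is identical on the space of symmetric matrices.

**Theorem 3.1 (Recovery and noise sensitivity).** *Suppose that $\nabla_M^2\hat g(M^*,w)$ is positive definite. There is a finite constant $\chi$, depending on $\mathcal A$ alone, such that the following statements hold whenever $\|w\|\le\epsilon$, and hence with probability at least $\mathbb P(\|w\|\le\epsilon)$.*

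**(A)** *Every stationary point $M$ of $\hat g(\cdot,w)$, and in particular every local minimizer, satisfies*
$$\|M-M^*\|_F\le\chi\operatorname{osc}(w).$$

**(B)** *Every matrix $M$ satisfies*
$$\|\nabla_M\hat g(M,w)-\nabla_M\hat g(M,0)\|_F\le\lambda\epsilon,\qquad\lambda=\frac{4\sqrt{1+\delta}}{h^2}.$$

**(C)** *Under Assumption 2.1, we have $\lambda\le1/3$, and every stationary point satisfies*
$$\|M-M^*\|_F\le\frac{\chi h}{\sqrt2}\le\chi\sqrt{1+\delta}\,\sqrt{\frac2{\lambda_{\min}}}.$$

The proof is in Appendix A. Part (C) gives (1) and (2) with their exponential terms deleted. Song and Ma do not specify the constant hidden in (1), but in their derivation the term $1$ stands for $\sqrt{2/\lambda_{\min}}$. Our bound is at most that quantity times a constant of the operator. For given $\mathcal A$ and $h$, it is uniform in $\epsilon$, $w$ and $M^*$. Theorem 5.1 shows that the dependence on $\mathcal A$ cannot be avoided.

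Part (A) says more at low noise. The error is at most $\sqrt2\chi\epsilon$ for every bandwidth, and $M^*$ is the only stationary point when $w=0$.

## 4 Upper Bounds Under the Rank Constraint

Sections 4 and 5 are not needed for Theorem 3.1. They address other readings of (1), starting with the problem
$$\min_M\ \hat g(M,w)\quad\text{subject to}\quad M\succeq0,\ \operatorname{rank}(M)\le r.\tag{5}$$
Bound (2) already holds at every matrix, so only (1) is at issue.

### 4.1 Minimizers That Are Not Spurious

Song and Ma intend their condition on $\delta$ to exclude spurious local minima. For minimizers that are not spurious, the constant can be made explicit.

**Theorem 4.1 (Explicit bound).** *Suppose that $\lambda_{\min}>0$, that (3) holds, and that $\|w\|\le\epsilon\le B$. Every $M$ with $\hat g(M,w)\le\hat g(M^*,w)$, and in particular every global minimizer of (5), satisfies*
$$\|M-M^*\|_F\le\frac4{\sqrt m}\sqrt{\frac2{\lambda_{\min}}}.$$

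The proof is in Appendix B. The additional hypothesis $\epsilon\le B$ covers the substitution $B=\epsilon$ that Song and Ma make in their Appendix J.

### 4.2 Almost Every Operator

**Theorem 4.2 (All stationary points).** *For Lebesgue-almost every $\mathcal A$ there is a finite constant $\chi_r$, depending only on $\mathcal A$ and $r$, with the following property. If $\lambda_{\min}>0$, every stationary point $X\in\mathbb R^{n\times r}$ of $X\mapsto\hat g(XX^\top,w)$ satisfies*
$$\|XX^\top-M^*\|_F\le\chi_r\big(\|M^*\|_F+\operatorname{osc}(w)\big).$$

The proof is in Appendix C. Every local minimizer of (5) equals $XX^\top$ for such an $X$, and Assumption 2.1 gives $\operatorname{osc}(w)\le h/\sqrt2$. So for these operators, (1) holds at all local minimizers of (5), with a constant depending on $\mathcal A$, $r$, $h$ and $\|M^*\|_F$. Gaussian operators are covered with probability one.

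## 5 Lower Bounds for $\|M-M^*\|_F$

**Theorem 5.1 (Limits of the error bound).** *Fix $h=10$ and $0<b\le1$. In each of the following settings there is a family of instances with $\delta=0$ and $\|M^*\|_F=1$, satisfying (4), in which $\lambda_{\min}$ is bounded away from zero and local minimizers have unbounded error.*

**(A)** *The minimizers are those of (5). Both $\mathcal A$ and $M^*$ are fixed, $\|w\|\le2b$, and Assumption 2.1 holds.*

**(B)** *The minimizers are unconstrained. The dimensions are fixed but $\mathcal A$ varies, $\|w\|=b$, and Assumption 2.1 holds.*

**(C)** *The minimizers are unconstrained. Both $\mathcal A$ and $M^*$ are fixed, $B=\operatorname{osc}(w)$, and the bandwidth rule (3) is dropped.*

The proof is in Appendix D. For $h=10$, the maximum in (1) equals $1$ for all $\epsilon$. Part (A) therefore refutes (1) as a claim about all rank-constrained local minimizers of every operator, even at arbitrarily small noise. By part (B), the constant in (1) cannot be controlled by $\delta$, $h$, $\lambda_{\min}$ and the dimensions alone. By part (C), uniformity in $\epsilon$ requires a link between the bandwidth and the noise.

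## 6 Conclusion

The theorem of Song and Ma rests on two properties of the normalized kernel weights. They are positive, which confines the stationary points. They are dominated by the Gaussian kernel, which bounds the Hessian. Under a rank constraint the error bound holds for almost every operator, but not for every operator.

## References

- I. I. Dikin. On the speed of an iterative process. *Upravlyaemye Sistemy* 12, 1974.
- J. Fan, T. Hu, Q. Wu and D.-X. Zhou. Consistency analysis of an empirical minimum error entropy algorithm. *Applied and Computational Harmonic Analysis* 41, 2016. arXiv:1412.5272.
- N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications* 32, 2011. arXiv:1012.0197.
- V. Guillemin and A. Pollack. *Differential Topology*. Prentice-Hall, 1974.
- P. W. Holland and R. E. Welsch. Robust regression using iteratively reweighted least-squares. *Communications in Statistics: Theory and Methods* 6, 1977.
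- Z. Ma and S. Sojoudi. Noisy low-rank matrix optimization: geometry of local minima and convergence rate. *AISTATS*, 2023. arXiv:2203.03899.
- B. Recht, M. Fazel and P. A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review* 52, 2010.
- X. Song and Z. Ma. Matrix sensing with kernel optimal loss: robustness and optimization landscape. arXiv:2511.02122, 2025.
- G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications* 112, 1989.
- M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research* 38, 1990.
- X. Wang, L. Zhou and H. Lin. Deep regression learning with optimal loss function. arXiv:2309.12872, 2023.

# Appendix

## A Proof of the Main Theorem (Theorem 3.1)

Put $p_{ij}=K_{ij}/\sum_\ell K_{i\ell}$. Each row of $p$ is a probability vector, and $0<p_{ij}\le K_{ij}$ because $K_{ii}=1$. Differentiating $F$ twice in a direction $v$ gives
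$$\langle\nabla F(z),v\rangle=\frac2{mh^2}\sum_{i,j}p_{ij}z_{ij}v_{ij},\tag{6}$$
$$\nabla^2F(z)[v,v]=\frac2{mh^2}\sum_{i,j}p_{ij}v_{ij}^2-\frac4{mh^4}\sum_i\operatorname{Var}_{j\sim p_{i\cdot}}(z_{ij}v_{ij}).\tag{7}$$

### A.1 Error Upper Bound

If $Z\ne0$, then some $a_{ij}(Z)$ is nonzero. Otherwise $\hat g(\cdot,w)$ would be constant in the direction $Z$, contradicting $\lambda_{\min}>0$.

By (6), the error $\Delta=M-M^*$ at a stationary point satisfies
$$\sum_{i,j}p_{ij}\big(a_{ij}(\Delta)-w_{ij}\big)\,a_{ij}(Z)=0\qquad\text{for all }Z.\tag{8}$$
We show that a single constant $\chi$ gives $\|\Delta\|_F\le\chi\operatorname{osc}(w)$ for all solutions $(\Delta,w,p)$ of (8) with arbitrary positive weights. Such a constant depends only on $\mathcal A$.

Suppose there is none. For fixed weights, (8) is homogeneous in $(\Delta,w)$, so there are solutions $(\Delta^k,w^k,p^k)$ with $\|\Delta^k\|_F=1$ and $\operatorname{osc}(w^k)\to0$. Pass to a subsequence with $\Delta^k\to Z\ne0$, and use this $Z$ in (8). The terms with $a_{ij}(Z)=0$ vanish. There is at least one other term, and for each of them
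$$\big(a_{ij}(\Delta^k)-w^k_{ij}\big)\,a_{ij}(Z)\longrightarrow a_{ij}(Z)^2>0.$$
For large $k$, the left side of (8) is therefore a nonempty sum of positive numbers. This contradiction proves (A).

### A.2 Gradient Continuity Result

Formula (7) is a difference of two nonnegative quantities. Each is at most $\frac2{mh^2}\sum_{i,j}v_{ij}^2$. For the first, use $p_{ij}\le1$. For the second, bound the variance by the second moment and use
$$p_{ij}\frac{z_{ij}^2}{h^2}\le\sup_{s\ge0}se^{-s}<\frac12.$$
Since $\sum_{i,j}v_{ij}^2=2m\|v\|^2-2(\sum_iv_i)^2\le2m\|v\|^2$, we get
$$\|\nabla^2F(z)\|\le4/h^2\qquad\text{for every }z.\tag{9}$$
Thus $\nabla F$ is $4/h^2$-Lipschitz. Now (B) follows from $\|\mathcal A\|\le\sqrt{1+\delta}$ and
$$\nabla_M\hat g(M,w)=-\mathcal A^*\nabla F\big(w-\mathcal A(M-M^*)\big).$$

### A.3 Applying the Condition of $\delta$

By (3), $\operatorname{osc}(w)\le B\le h/\sqrt2$. By (9), $\lambda_{\min}\le4(1+\delta)/h^2$. Together with (A), these give the two error bounds in (C). Finally, (3) and (4) imply
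$$h^2=\frac{2B^2}{G_{\min}}\ge4(1+\delta)^2\,\frac{G_{\min}+2}{G_{\min}}\ge12(1+\delta)^2,$$
so $\lambda\le1/3$. ∎

## B Proof of Theorem 4.1

Define the seminorm $N(v)=(\frac1m\sum_{i,j}v_{ij}^2)^{1/2}\le\sqrt2\|v\|$. Let $\Delta=M-M^*$ and $z=w-\mathcal A(\Delta)$. The hypotheses and Jensen's inequality give
$$mF(z)\le mF(w)\le\frac{N(w)^2}{h^2}\le\frac{2B^2}{h^2}=G_{\min}\le1.\tag{10}$$
Hence $\prod_iG_i(z)\ge e^{-1}$, and each factor is at most $1$.

Fix $i\ne j$. Every $z_\ell$ is at distance at least $|z_{ij}|/2$ from one of $z_i,z_j$, so
$$1+e^{-z_{ij}^2/(4h^2)}\ge G_i(z)+G_j(z)\ge2\sqrt{G_i(z)G_j(z)}\ge2e^{-1/2}>1+e^{-2}.$$
Thus $z_{ij}^2<8h^2$. Since $-\log x\ge1-x$, and $1-e^{-s}\ge s/(1+s)\ge s/9$ on $[0,8]$,
$$mF(z)\ge\frac1m\sum_{i,j}(1-K_{ij})\ge\frac{N(z)^2}{9h^2}.$$
With (10), this gives $N(z)\le3N(w)$, and so $N(\mathcal A(\Delta))\le4N(w)$.

At $M^*$ the weights satisfy $p_{ij}\le1/(mG_{\min})$. Dropping the variance in (7) and using (10) again,
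$$\lambda_{\min}\|\Delta\|_F^2\le\frac{2N(\mathcal A(\Delta))^2}{mh^2G_{\min}}\le\frac{32N(w)^2}{mh^2G_{\min}}\le\frac{32}m.\qquad∎$$

## C Proof of Theorem 4.2

### C.1 The Set of Operators

We use the parametric transversality theorem (Guillemin and Pollack, 1974, Chapter 2, §3) in the following form. If $0$ is a regular value of a smooth map $\Phi(x,\theta)$ on a product of open subsets of Euclidean spaces, then $0$ is a regular value of $\Phi(\cdot,\theta)$ for almost every $\theta$.

For a nonempty forest $T$ on $\{1,\dots,m\}$, with edges oriented arbitrarily, set
$$Q_T(X)=\big(a_{ij}(XX^\top)\big)_{ij\in T},\qquad X\ne0.$$
For fixed $X\neq0$, this expression is linear and surjective as a function of $\mathcal A$. Indeed, $\mathcal A(XX^\top)$ can be any vector, and differences along the edges of a forest can be prescribed freely. There are finitely many forests, so for almost every $\mathcal A$, zero is a regular value of every $Q_T$. Fix such an operator.

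### C.2 Error Upper Bound

As in A.1, the Hessian hypothesis implies that every $Z\ne0$ has some $a_{ij}(Z)\ne0$. It suffices to prove $\|X\|_F^2\le c\operatorname{osc}(Y)$ with $c=c(\mathcal A,r)$, because
$$\|XX^\top\|_F\le\|X\|_F^2,\qquad\operatorname{osc}(Y)\le\sqrt2\|\mathcal A\|\|M^*\|_F+\operatorname{osc}(w).$$

Suppose there is no such $c$. Then there are stationary points $X_k\ne0$, for some data $Y^k$ and bandwidths, such that $y^k=Y^k/\|X_k\|_F^2$ has $\operatorname{osc}(y^k)\to0$. Along a subsequence, $U_k=X_k/\|X_k\|_F\to U\ne0$. By (6), there are positive weights with
$$\sum_{i,j}p^k_{ij}\big(a_{ij}(U_kU_k^\top)-y^k_{ij}\big)\,a_{ij}(U_kH^\top+HU_k^\top)=0\qquad\text{for all }H.\tag{11}$$

Let $E$ be the graph of pairs with $a_{ij}(UU^\top)=0$, and let $T$ consist of a spanning tree of each component of $E$. If $T$ has no edges, put $H_k=U_k$. Otherwise $Q_T(U)=0$, so the derivatives $J_k=dQ_T(U_k)$ converge to a surjective map, and $J_kU_k=2Q_T(U_k)\to0$. For large $k$, put
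$$H_k=U_k-J_k^*(J_kJ_k^*)^{-1}J_kU_k.$$
Then $H_k\to U$ and $J_kH_k=0$.

Take $H=H_k$ in (11). The last factor vanishes on $T$, and hence on all of $E$ by summing along paths. There is at least one pair $i\neq j$ outside $E$. For every such pair, the product of the last two factors tends to $2a_{ij}(UU^\top)^2>0$. So the left side of (11) is positive for large $k$, a contradiction. ∎

## D Proof of Theorem 5.1

The kernel nearly ignores an isolated residual, which then acts as a missing observation. Example (A) combines this with the known divergence of rank-one fits to incomplete matrices (Gillis and Glineur, 2011, Example 2). Throughout, $t$ is a sufficiently large parameter.

### D.1 The Instances

For (A), take $n=2$, $r=1$, $m=5$, $M^*=e_1e_1^\top$ and
$$\mathcal A(M)=(M_{11},M_{12},M_{21},M_{22},0),\qquad w=(0,b,b,b^2/t,0).$$
The feasible matrices with $M_{11}>0$, and their residuals, are
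$$M=\begin{pmatrix}s&u\\u&u^2/s\end{pmatrix},\qquad z=\Big(1-s,\ b-u,\ b-u,\ \frac{b^2}t-\frac{u^2}s,\ 0\Big).$$
Let $(s,u)$ range over $\Omega=[t/2,2t]\times[0.9b,1.1b]$.

For (B) and (C), take $n=r=1$, $m=3$, $M^*=1$ and
$$\mathcal A(M)=(\alpha M,\beta M,0),\qquad\alpha=\sqrt{1-\beta^2},\qquad w=(0,\beta t,0),$$
with $\beta=b/t$ in (B) and $\beta=1/\sqrt2$ in (C). At $M=1+s$ the residual is $z=(-\alpha s,\beta(t-s),0)$. Let $s$ range over $\Omega=[t/2,2t]$.

All three operators are isometries, so $\delta=0$.

### D.2 Distant Local Minimizers

In each case the formulas for $z$ show the following.

1. On $\Omega$, we have $z_m=0$ and $|z_{1j}|\ge t/4$ for all $j\ge2$.
2. At the interior point $s=t$ (with $u=b$ in (A)), we have $z_2=\dots=z_m=0$.
3. At every boundary point, $|z_j|\ge b^2/(3t)$ for some $2\le j<m$.

For the third claim in (A), the sides $u=0.9b$ and $u=1.1b$ give $|z_2|=b/10$. The side $s=2t$ gives $z_4\ge0.395\,b^2/t$, and the side $s=t/2$ gives $z_4\le-0.62\,b^2/t$. In (B) and (C), both endpoints give $|z_2|\ge\beta t/2$.

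Separate the first index in the definition of the loss. Using $K_{ii}=1$ and $\log(1+x)\le x$, we obtain on $\Omega$
$$m\hat g=m\log m-(m-1)\log(m-1)+\Psi-\eta,$$
where
$$\Psi=-\sum_{i\ge2}\log\Big(\frac1{m-1}\sum_{j\ge2}K_{ij}\Big),\qquad0\le\eta\le2(m-1)e^{-t^2/(16h^2)}.$$
At the interior point above, $\Psi=0$. Every summand of $\Psi$ is nonnegative, and on the boundary the summand $i=m$ gives
$$\Psi\ge\frac{1-e^{-b^4/(9t^2h^2)}}{m-1}.$$
This has order $t^{-2}$, so it exceeds the bound on $\eta$ for large $t$. The minimum over $\Omega$ is therefore attained in the interior. That point is a local minimizer with error at least $t/2-1$.

### D.3 Verification of the Hypotheses

Bounding the variance in (7) by the second moment gives
$$\nabla_M^2\hat g(M^*,w)[Z,Z]\ge\frac2{mh^2}\sum_{i,j}p_{ij}\Big(1-\frac{2w_{ij}^2}{h^2}\Big)a_{ij}(Z)^2.$$
In (A) and (B), we have $|w_{ij}|\le1$, $p_{ij}\ge0.99/m$ and $\sum_ia_{im}(Z)^2=\|Z\|_F^2$. In (C), the terms involving index $2$ tend to zero, and the right side tends to $Z^2/(3h^2)$. So $\lambda_{\min}$ is bounded away from zero in all three cases.

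In (A) and (B), set $B=h\sqrt{G_{\min}/2}$. Then (3) holds, and $G_{\min}\ge0.99$ gives $B\ge7\ge\operatorname{osc}(w)$. In (C), $B=t/\sqrt2\ge7$. In every case (4) holds for any $\kappa\le3/2$, since the radicand is then at least $49/24$.

It remains to check Song and Ma's value $\kappa=G/\sigma_r+L_2/B$. Here $L_2=0$ because $\mathcal A$ is linear, and the $r$-th singular value $\sigma_r$ of the minimizer is at least $1$. The quantity $-G$ is the least eigenvalue of the gradient. Since $p_{ij}|z_{ij}|\le h/2$, formula (6) gives
$$|G|\le\|\nabla_M\hat g\|_F\le\frac{\sqrt2\,(m-1)}h<1.$$
Hence $\kappa<1$. ∎
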